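# STRONG CONSISTENCY OF FRÉCHET SAMPLE MEANS, UNIFORMLY IN THE DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

Necessary and sufficient conditions are obtained for Fréchet sample means on a complete separable metric space to be strongly consistent uniformly over every class of distributions defined by a bound on a fixed superlinear moment. A two-sided uniform strong law for approximate mean sets holds exactly when a uniform law of large numbers holds on the population approximate mean sets alone. A metric inequality that generalizes both the Heine–Borel property and uniform convexity implies this law and the usual almost sure convergence to the mean set. It holds exactly when some estimator comes close to the mean set with probability bounded away from zero. Its two-point case characterizes uniform convergence to the mean set itself. Applications are given to Hadamard spaces, Banach spaces and size-and-shape spaces of curves.

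*AMS subject classifications.* Primary 62R20; secondary 60F15.

*Key words and phrases.* Fréchet mean set, uniform strong consistency, convexlike function, quotient space.

**1. Introduction.** This article determines the metric spaces on which the strong law for Fréchet means holds uniformly in the distribution of the data. Its starting point is Theorem 2.3 of Bhattacharya and Patrangenaru (2003). That theorem concerns a space $(M,d)$ with the *Heine–Borel property* (closed bounded sets are compact) and a distribution $Q$ for which $F(p)=\int d^2(x,p)Q(dx)$ is finite. It states that, almost surely, the sample mean set eventually lies in any given neighborhood of the set of minimizers of $F$. The theorem requires compactness, and the sample size it needs depends on the unknown $Q$. We address both restrictions.

We assume only that $M$ is complete and separable. Fix a point $o$ and an increasing function $W$ with $W(t)/t\to\infty$. "Uniformly" will mean uniformly over $\{Q:\int W(d(o,x))Q(dx)\le A\}$, for every $A$. The choice $W(t)=t^2$ gives the distributions in the theorem just quoted, and other choices cover any distribution with a finite first moment.

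When means are not unique, the mean set can jump under an arbitrarily small change of $Q$. We therefore begin with the *approximate mean sets*, on which $F$ is close to its infimum. Theorem 2.1 gives an exact condition for the sample and population versions of these sets to be eventually nested in one another, uniformly in $Q$. The condition is a uniform law of large numbers on the population approximate mean sets. Nothing is assumed about the empirical process elsewhere in $M$.

Theorem 3.1 gives a geometric criterion. For bounded $M$ it asks that for each $\varepsilon>0$ there be $k$ and $\delta>0$ such that any points $p_1,\dots,p_k$ at mutual distances at least $\varepsilon$ admit a finitely supported probability measure $\nu$ with

$$\int d^2(x,r)\,\nu(dr)\le\frac1k\sum_{i=1}^k d^2(x,p_i)-\delta\qquad\text{for all }x\in M. \tag{1.1}$$

Heine–Borel spaces satisfy the criterion vacuously, and uniformly convex Banach spaces satisfy it with $k=2$. It implies the conclusion of Bhattacharya and Patrangenaru together with the uniform law of Theorem 2.1. Conversely, if it fails, then for some accuracy and some moment bound no estimator attains that accuracy with probability bounded away from zero, whatever the sample size.

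Theorem 3.2 treats the literal uniform version of their theorem, with a neighborhood of the mean set as the target. This version holds if and only if the criterion holds with $k=2$ and $\nu$ a point mass. No geodesics are assumed, and the point need not be a midpoint.

Section 4 shows that the criterion of Theorem 3.1 passes to products and to quotients by suitable groups of isometries. This yields spaces where the uniform strong law holds although means are not unique and the Fréchet function obeys no law of large numbers on balls that is uniform in $Q$.

We turn to earlier work. For a fixed $Q$, Ziezold (1977) showed that limit points of sample means are population means. The moment assumptions were reduced by Schötz (2022) and Evans and Jaffe (2024). Jaffe (2024) replaced the Heine–Borel property by the existence of a suitable weak convergence. His hypothesis does not imply our uniform law (Example 4.3), and our results do not contain his. On Heine–Borel spaces, Blanchard and Jaffe (2022) used approximate sample mean sets to recover the whole mean set, and Aveni, Bladt and Mukherjee (2024) obtained uniformity over loss functions.

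Uniformity in $Q$ goes back to Chung (1951) on the line and to Dudley, Giné and Zinn (1991) for classes of functions. For compact $M$, the uniform law of Theorem 2.1 follows from that classical theory. Error bounds under entropy or curvature assumptions are given by Schötz (2019), Le Gouic, Paris, Rigollet and Stromme (2023), Escande (2024) and Brunel and Serres (2025). Those are sufficient conditions with rates, whereas we give exact conditions and claim no rates. In the other direction, Hundrieser, Eltzner and Huckemann (2026) proved that a nonunique mean rules out uniform consistency.

Several tools are borrowed. Our lower bound extends the contamination argument of the last paper to approximate minimizers. Applying a distribution-free hypothesis to the empirical measure, through a small subsample, is an idea of Shalev-Shwartz, Shamir, Srebro and Sridharan (2010). Inequality (1.1) is modeled on the convexlike functions of Fan (1953). The link between short lists and success probabilities has a counterpart in Chase, Moran and Yehudayoff (2023).

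**2. A uniform strong law for approximate mean sets.** Let $(M,d)$ be complete and separable. Fix $o\in M$, and write $|x|=d(o,x)$ and $B(R)=\{x:|x|\le R\}$. Fix a continuous, strictly increasing function $W$ on $[0,\infty)$ with $W(0)=0$ and $W(t)/t\to\infty$. Put $w(x)=W(|x|)$ and, for $A>0$,

$$\mathcal P_A=\Big\{Q:\int w\,dQ\le A\Big\},\qquad \mathcal P=\bigcup_{A>0}\mathcal P_A,$$

where $Q$ ranges over Borel probability measures. By de la Vallée Poussin's criterion, every family under which $|x|$ is uniformly integrable lies in such a class $\mathcal P_A$ for a suitable $W$.

DEFINITION 2.1. Let $h(x,p)=d^2(x,p)-|x|^2$. If $a(Q)=\int|x|\,Q(dx)$ is finite, set

$$F_Q(p)=\int h(x,p)\,Q(dx),\qquad V(Q)=\inf_M F_Q,\qquad C_\eta(Q)=\{p:F_Q(p)\le V(Q)+\eta\}.$$

We call $C_\eta(Q)$ an *approximate mean set* and $C(Q)=C_0(Q)$ the *Fréchet mean set*.

Subtracting $|x|^2$, as in Sturm (2003), does not affect these sets when the second moment is finite.

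Let $X_1,X_2,\dots$ be independent with distribution $Q$, and let $\hat Q_n$ be the empirical distribution of the first $n$. We abbreviate $F=F_Q$ and $F_n=F_{\hat Q_n}$. The suprema and events below arise by projecting Borel sets in Polish spaces, so they are universally measurable.

The triangle inequality gives

$$\big|h(x,p)-|p|^2\big|\le2|x||p|,\qquad |h(x,p)-h(x,q)|\le(2|x|+|p|+|q|)\,d(p,q). \tag{2.1}$$

Hence $F_Q$ is continuous, $-\infty<V(Q)\le F_Q(o)=0$, and

$$C_1(Q)\subset B(2a(Q)+1),\qquad |F_Q(p)-F_{Q'}(p)|\le2|p|\,(a(Q)+a(Q')). \tag{2.2}$$

Since $W$ is superlinear,

$$\rho_A:=1+2\sup_{Q\in\mathcal P_A}a(Q)<\infty,\qquad \tau_A(T):=\sup_{Q\in\mathcal P_A}\int_{|x|>T}|x|\,Q(dx)\to0\quad(T\to\infty).$$

For $Q\in\mathcal P_A$, the set $C_1(Q)$ lies in $B(\rho_A)$, and $F_Q$ is $3\rho_A$-Lipschitz on that ball. Splitting $h(X_i,p)-|p|^2$ according to whether $|X_i|\le T$, we obtain, for $Q\in\mathcal P_A$ and $p\in B(\rho_A)$,

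$$E|F_n(p)-F(p)|\le e_n:=\inf_{T>0}\big\{2\rho_ATn^{-1/2}+4\rho_A\tau_A(T)\big\},\qquad e_n\to0. \tag{2.3}$$

We also use the inequality of McDiarmid (1989): if changing one of $n$ independent variables changes a function $Z$ of them by at most $c/n$, then $P(Z\ge EZ+t)\le\exp(-2nt^2/c^2)$ for $t>0$.

For $\eta>0$ and an integer $l\ge1$, define

$$\Lambda_A(\eta,l)=\sup_{Q\in\mathcal P_A}E\sup_{p\in C_\eta(Q)}|F_l(p)-F(p)|.$$

THEOREM 2.1. *The following are equivalent.*

(a) *For every $A$, $\inf_{\eta,l}\Lambda_A(\eta,l)=0$.*

(b) *For all $A,\gamma>0$ there is $\eta>0$ such that*

$$\lim_{n\to\infty}\inf_{Q\in\mathcal P_A}P\big(C_\eta(\hat Q_m)\subset C_\gamma(Q)\text{ and }C_\eta(Q)\subset C_\gamma(\hat Q_m)\text{ for all }m\ge n\big)=1. \tag{2.4}$$

PROOF. Assume (a), and fix $A$ and $\gamma\le1$. Choose $\eta\le1$ and $l$ with $\Lambda_{A+1}(\eta,l)\le\gamma/16$. Set

$$\rho=\rho_{A+1},\qquad \lambda=4\rho^2/\eta,\qquad \zeta=\gamma/(8\lambda),$$

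so that $\zeta\le\gamma\eta/32$. We prove (2.4) with $\zeta/2$ in place of $\eta$. These constants do not depend on the truncation level $T$ used below.

*Step 1.* Suppose that $Q\in\mathcal P_A$ is supported in $B(T)$. For fixed $T$, all estimates in this step and the next are uniform in such $Q$. McDiarmid's inequality gives

$$P(\hat Q_n\notin\mathcal P_{A+1})\le\exp(-2n/W(T)^2). \tag{2.5}$$

We claim that

$$EG_n\le\gamma/16+o(1),\qquad\text{where } G_n=\sup_{p\in C_{\eta/2}(\hat Q_n)}|F_n(p)-F(p)|. \tag{2.6}$$

By (2.2), every distribution on $B(T)$ has its set $C_1$ inside $B(2T+1)$. On that ball the Fréchet functions of two such distributions differ by at most $b=4T(2T+1)$.

Let $F^*$ be the empirical Fréchet function of $X_{n+1},\dots,X_{n+l}$. Then $|F_{n+l}-F_n|\le bl/n$ on $B(2T+1)$. Consequently $C_{\eta/2}(\hat Q_n)\subset C_\eta(\hat Q_{n+l})$ for $n\ge4bl/\eta$, whatever the last $l$ observations are. Given $X_1,\dots,X_n$, the expectation of $F^*(p)$ is $F(p)$. Jensen's inequality therefore yields

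$$EG_n\le E\sup_{p\in C_\eta(\hat Q_{n+l})}|F^*(p)-F_{n+l}(p)|+bl/n.$$

By exchangeability, the expectation on the right is unchanged if $F^*$ is formed from $l$ indices drawn without replacement from $\{1,\dots,n+l\}$. These can be coupled with indices drawn with replacement so that the two draws differ with probability at most $l^2/n$. Given the data, the second draw is an independent sample from $\hat Q_{n+l}$. The definition of $\Lambda_{A+1}$ applies to it whenever $\hat Q_{n+l}\in\mathcal P_{A+1}$. Thus

$$EG_n\le\Lambda_{A+1}(\eta,l)+b\,P(\hat Q_{n+l}\notin\mathcal P_{A+1})+b(l^2+l)/n,$$

which proves (2.6).

*Step 2.* Since $G_n$ need not have small differences, consider instead

$$H_n=\sup_{p\in B(\rho)}\big\{|F_n(p)-F(p)|-\lambda\,(F_n(p)-V(\hat Q_n))\big\},\qquad H_n'=\sup_{p\in C_\eta(Q)}|F_n(p)-F(p)|.$$

Always $H_n\le4T\rho$. If $\hat Q_n\in\mathcal P_{A+1}$, then $|F_n-F|\le2\rho^2=\lambda\eta/2$ on $B(\rho)$. The expression in braces is then nonpositive outside $C_{\eta/2}(\hat Q_n)$, so $H_n\le G_n$. It follows that $EH_n\le\gamma/16+o(1)$. For $n\ge l$ we also have $EH'_n\le EH'_l\le\gamma/16$, because $F_n$ is the average of the empirical Fréchet functions of all subsamples of size $l$.

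Changing one observation changes $F_n$ on $B(\rho)$ by at most $4T\rho/n$, and $V(\hat Q_n)$ by at most $b/n$. By McDiarmid's inequality and (2.5), there are $c>0$ and $n_0$, independent of $Q$, such that for $n\ge n_0$,

$$P\big(\hat Q_n\in\mathcal P_{A+1},\ H_n\le\gamma/8,\ H'_n\le\gamma/4\big)\ge1-3e^{-cn}. \tag{2.7}$$

On this event $|F_n-F|\le\gamma/4$ on $C_\zeta(\hat Q_n)\cup C_\zeta(Q)$. Hence $|V(\hat Q_n)-V(Q)|\le\gamma/4$, and

$$C_\zeta(\hat Q_n)\subset C_{\zeta+\gamma/2}(Q),\qquad C_\zeta(Q)\subset C_{\zeta+\gamma/2}(\hat Q_n). \tag{2.8}$$

*Step 3.* Now let $Q\in\mathcal P_A$ be arbitrary. Put $\theta=\zeta/(16\rho)$ and take $T$ with $\tau_A(T)\le\theta$. Replace each $X_i$ outside $B(T)$ by $o$. Denote the resulting distribution by $Q'\in\mathcal P_A$ and its empirical distributions by $\hat Q'_m$. The averages $D_m=m^{-1}\sum_{i\le m}|X_i|1\{|X_i|>T\}$ form a nonnegative reverse martingale, so

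$$P\big(\sup\nolimits_mD_m>\theta\big)\le\tau_A(T)/\theta.$$

Suppose $D_m\le\theta$ and the event in (2.7) holds for the truncated sample of size $m$. Then the sets $C_1$ of $Q,Q',\hat Q_m,\hat Q'_m$ all lie in $B(2\rho)$. On that ball, (2.1) gives

$$|F_Q-F_{Q'}|\le4\rho\theta=\zeta/4,\qquad |F_{\hat Q_m}-F_{\hat Q'_m}|\le\zeta/4.$$

Thus, for $s\le1$, the set $C_s$ of either member of a pair lies in the set $C_{s+\zeta/2}$ of the other. With (2.8) this gives

$$C_{\zeta/2}(\hat Q_m)\subset C_\zeta(\hat Q'_m)\subset C_{\zeta+\gamma/2}(Q')\subset C_\gamma(Q),$$

and likewise $C_{\zeta/2}(Q)\subset C_\gamma(\hat Q_m)$. For $n\ge n_0$, the probability that either inclusion fails for some $m\ge n$ is at most $\tau_A(T)/\theta+3\sum_{m\ge n}e^{-cm}$. Letting $n\to\infty$ and then $T\to\infty$ proves (b).

Conversely, assume (b). Fix $A$ and $\gamma\le1$, and take $\eta\le\gamma$ in (2.4). For $Q\in\mathcal P_A$ choose $p_0\in C_\eta(Q)$, and let $E_n$ be the event $C_\eta(Q)\subset C_\gamma(\hat Q_n)$. On $E_n$, both $F$ and $F_n$ oscillate by at most $\gamma$ on $C_\eta(Q)$. Using (2.3) at $p_0$, and (2.2) off $E_n$, we get for every $T$

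$$E\sup_{p\in C_\eta(Q)}|F_n(p)-F(p)|\le2\gamma+e_n+4\rho_A\big(TP(E_n^c)+\tau_A(T)\big).$$

Hence $\limsup_n\Lambda_A(\eta,n)\le2\gamma$, and (a) follows. $\square$

REMARK 2.1. A bound on the first moment cannot replace the superlinear bound, even on the line. The distribution $(1-1/j)\delta_0+(1/j)\delta_j$ has mean $1$, but its sample mean is $0$ with probability at least $1-n/j$.

**3. Metric criteria for consistency.** A set is *$\varepsilon$-separated* if its distinct points are at distance at least $\varepsilon$. Let $N_A(\varepsilon,\eta)$ be the supremum, over $Q\in\mathcal P_A$, of the cardinalities of $\varepsilon$-separated subsets of $C_\eta(Q)$. An *estimator* $\hat\mu$ is a universally measurable $M$-valued function of $X_1,\dots,X_n$ and an independent uniform random variable. We set $d(p,\emptyset)=\infty$.

DEFINITION 3.1. Points $p_1,\dots,p_k$ are *$(\delta,A)$-improvable* if there is a finitely supported probability measure $\nu$ on $M$ such that

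$$\int d^2(x,r)\,\nu(dr)\le\frac1k\sum_{i=1}^kd^2(x,p_i)-\delta\Big(1-\frac{w(x)}A\Big)\qquad\text{for all }x\in M. \tag{3.1}$$

The last factor allows a loss at distant points $x$. For bounded $M$, taking $A$ large shows that condition (a) below is equivalent to the one stated at (1.1).

THEOREM 3.1. *The following are equivalent.*

(a) *For all $A,\varepsilon>0$ there are $k\ge2$ and $\delta>0$ such that every $\varepsilon$-separated set of $k$ points in $B(A)$ is $(\delta,A)$-improvable.*

(b) *For all $A,\varepsilon>0$ there is $\eta>0$ with $N_A(\varepsilon,\eta)<\infty$.*

(c) *For all $A,\varepsilon>0$ there are a sample size $n$ and an estimator $\hat\mu$ with*

$$\inf_{Q\in\mathcal P_A}P_Q\big(d(\hat\mu,C(Q))<\varepsilon\big)>0. \tag{3.2}$$

*These conditions imply the uniform strong law of Theorem 2.1(b). They also imply that every $Q\in\mathcal P$, and in particular every empirical distribution, has a nonempty compact mean set, and that for every $Q\in\mathcal P$ and every nonnegative sequence $\eta_n\to0$,*

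$$\sup\{d(p,C(Q)):p\in C_{\eta_n}(\hat Q_n)\}\to0\quad\text{a.s.} \tag{3.3}$$

PROOF. We first derive the final assertions from (b). Take $\eta\le1$ with $N_A(\varepsilon,\eta)<\infty$. Approximating $C_\eta(Q)$ by a maximal $\varepsilon$-separated subset and using (2.1) and (2.3), we find

$$\Lambda_A(\eta,l)\le6\rho_A\varepsilon+N_A(\varepsilon,\eta)\,e_l.$$

Thus Theorem 2.1 applies.

Next we use the argument of Kuratowski (1930). By (b), any sequence $p_j\in C_{\gamma_j}(Q)$ with $\gamma_j\to0$ is totally bounded. It has a convergent subsequence, whose limit lies in $C(Q)$. Therefore $C(Q)$ is nonempty and compact, and $\sup_{p\in C_\gamma(Q)}d(p,C(Q))\to0$ as $\gamma\to0$. Together with (2.4), this proves (3.3).

(a) $\Rightarrow$ (b). Take $k,\delta$ from (a) with $\max(2A,\rho_A)$ in place of $A$. Suppose $Q\in\mathcal P_A$, $\eta\le1$, and $p_1,\dots,p_k\in C_\eta(Q)$ are $\varepsilon$-separated. Subtracting $|x|^2$ in (3.1) and integrating gives $V(Q)\le V(Q)+\eta-\delta/2$. Hence

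$$N_A(\varepsilon,\eta)\le k-1\qquad\text{for }\eta<\min(1,\delta/2). \tag{3.4}$$

(b) $\Rightarrow$ (a). Choose $\eta$ with $N_{2A}(\varepsilon,\eta)<\infty$, and put $k=N_{2A}(\varepsilon,\eta)+1$ and $\delta=\eta/(2k)$. Given $\varepsilon$-separated points $p_1,\dots,p_k\in B(A)$, define

$$\psi(x)=\frac1k\sum_ih(x,p_i)-\delta\Big(1-\frac{w(x)}A\Big),\qquad \Psi(Q)=V(Q)-\int\psi\,dQ\quad(Q\in\mathcal P).$$

We need a finitely supported $\nu$ with $\int h(x,r)\nu(dr)\le\psi(x)$ for all $x$. It will be carried by approximate means of a near-maximizer of $\Psi$.

For every $Q\in\mathcal P$,

$$\Psi(Q)\le\delta\Big(1-A^{-1}\int w\,dQ\Big). \tag{3.5}$$

This is at most $-\delta$ if $Q\notin\mathcal P_{2A}$. If $Q\in\mathcal P_{2A}$, some $p_i$ lies outside $C_\eta(Q)$, and so $\Psi(Q)\le-\eta/k+\delta=-\delta$. Thus $s=\sup_{\mathcal P}\Psi$ is finite and $s\le-\delta$. By (3.5), all $Q$ with $\Psi(Q)\ge s-1$ lie in a single class $\mathcal P_{A_1}$.

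Put $\rho=\max(A,\rho_{A_1})$. By (2.1) and the superlinearity of $W$, there is $T$ such that

$$h(x,r)\le\psi(x)\qquad\text{whenever }|x|>T\text{ and }r\in B(\rho). \tag{3.6}$$

Set $\varepsilon'=\delta/(4T+4\rho)$. Choose $\eta'\le1$ with $N_{A_1}(\varepsilon',\eta')<\infty$, and then $t\in(0,1/2]$ with $2t(T+\rho)^2\le\eta'$. Now fix $Q$ with

$$\Psi(Q)\ge s-\min(1,t\delta/2).$$

Let $r_0\in C(Q)$, and let $r_1,\dots,r_J$ be a maximal $\varepsilon'$-separated subset of $C_{\eta'}(Q)\subset B(\rho)$.

Let $Q'$ be any finitely supported distribution on $B(T)$, and let $r$ be a mean of $(1-t)Q+tQ'$. Comparison with $r_0$ gives

$$(1-t)(F_Q(r)-V(Q))\le t\,(F_{Q'}(r_0)-F_{Q'}(r))\le t(T+\rho)^2,$$

so $r\in C_{\eta'}(Q)$. Moreover,

$$s\ge\Psi((1-t)Q+tQ')\ge(1-t)\Psi(Q)+t\int\big(h(x,r)-\psi(x)\big)Q'(dx).$$

The last integral is therefore at most $s+\delta/2\le-\delta/2$. Some $r_j$ is within $\varepsilon'$ of $r$. By (2.1), the integral remains nonpositive when $r$ is replaced by this $r_j$.

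As $Q'$ varies, the vectors $\big(\int(h(x,r_j)-\psi(x))Q'(dx)\big)_{j\le J}$ thus form a convex subset of $\mathbb R^J$ disjoint from $(0,\infty)^J$. A separating hyperplane provides a probability vector $(\nu_j)$ with

$$\sum_j\nu_j\,h(x,r_j)\le\psi(x)\qquad\text{for all }x\in B(T).$$

By (3.6) the inequality also holds outside $B(T)$. This is (3.1).

(b) $\Rightarrow$ (c). Choose $\gamma$ with $N=N_A(\varepsilon/2,\gamma)<\infty$. Two applications of (2.4) give $\eta,\zeta>0$ and $n$ such that, for each $Q\in\mathcal P_A$, with probability at least $1/2$,

$$C_\zeta(Q)\subset C_{\eta/2}(\hat Q_n)\subset C_\eta(\hat Q_n)\subset C_\gamma(Q). \tag{3.7}$$

Scan a fixed dense sequence in $M$. Keep a point if it lies in $C_\eta(\hat Q_n)$ and is at distance at least $\varepsilon/2$ from all points already kept. Stop if $N$ points have been kept. Let $\hat\mu$ be chosen uniformly from the resulting nonempty list.

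The set $C_{\eta/2}(\hat Q_n)$ lies in the interior of $C_\eta(\hat Q_n)$. On the event (3.7), each of its points is therefore within $\varepsilon/2$ of the list. Hence

$$P_Q(d(\hat\mu,p)<\varepsilon)\ge1/(2N)\qquad\text{for all }Q\in\mathcal P_A\text{ and }p\in C_\zeta(Q). \tag{3.8}$$

Since $C(Q)$ is nonempty, (c) follows.

(c) $\Rightarrow$ (b). Apply (c) with $A'=A+W(\rho_A)$ in place of $A$, and let $\pi>0$ be the infimum in (3.2). Fix $0<\beta<\pi$, and put $t=\beta/n$ and $\eta=\min(1,t\varepsilon^2)$.

For $Q\in\mathcal P_A$ and $p\in C_\eta(Q)$, the distribution $Q^p=(1-t)Q+t\delta_p$ lies in $\mathcal P_{A'}$. Every $u\in C(Q^p)$ satisfies

$$t\,d^2(p,u)\le(1-t)(F_Q(p)-F_Q(u))\le\eta,$$

so $d(p,u)\le\varepsilon$. Thus $P_{Q^p}(d(\hat\mu,p)<2\varepsilon)\ge\pi$. Samples of size $n$ from $Q$ and $Q^p$ can be coupled to agree with probability at least $1-\beta$. Hence $P_Q(d(\hat\mu,p)<2\varepsilon)\ge\pi-\beta$. These events are disjoint for $4\varepsilon$-separated points $p$, which gives

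$$N_A(4\varepsilon,\eta)\le1/(\pi-\beta). \tag{3.9}$$

This proves (b). $\square$

The next result determines when the convergence in (3.3) is itself uniform.

THEOREM 3.2. *The following are equivalent.*

(a) *For all $A,\varepsilon>0$ there is $\delta>0$ such that any $p,q\in B(A)$ with $d(p,q)\ge\varepsilon$ admit a point $r\in M$ with*

$$d^2(x,r)\le\tfrac12d^2(x,p)+\tfrac12d^2(x,q)-\delta\Big(1-\frac{w(x)}A\Big)\qquad\text{for all }x\in M. \tag{3.10}$$

(b) *For every $A$, $\sup_{Q\in\mathcal P_A}\operatorname{diam}C_\eta(Q)\to0$ as $\eta\downarrow0$.*

(c) *For all $A,\varepsilon>0$, some sample size and estimator make the infimum in (3.2) exceed $1/2$.*

(d) *Every $Q\in\mathcal P$ has a nonempty mean set, and for all $A,\varepsilon>0$,*

$$\lim_{n\to\infty}\sup_{Q\in\mathcal P_A}P\Big(\sup_{m\ge n}\ \sup_{p\in C(\hat Q_m)}d(p,C(Q))>\varepsilon\Big)=0.$$

*Under these conditions every $Q\in\mathcal P$ has a unique mean.*

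PROOF. Condition (b) says that for all $A,\varepsilon$ there is $\eta>0$ with $N_A(\varepsilon,\eta)=1$. Hence (3.4) with $k=2$ shows that (a) implies (b). Conversely, under (b) the construction of $\nu$ in the preceding proof can be made with $k=2$ and $J=1$, which gives (a).

Under (b), means exist by Theorem 3.1 and are unique. The first inclusion in (2.4) then gives (d).

Assume (d). The set of $(x_1,\dots,x_n,p)$ for which $p$ is a sample mean is Borel and has nonempty sections. It admits a universally measurable selection by the Jankov–von Neumann theorem [Kechris (1995), Theorem 18.1]. For large $n$ this selection satisfies (c).

Finally, under (c) we may take $\pi-\beta>1/2$ in (3.9), which yields (b). $\square$

REMARK 3.1. The threshold $1/2$ is exact. On a two-point space a coin toss finds a mean with probability at least $1/2$, although (b) fails.

REMARK 3.2. On a Heine–Borel space, the conditions of Theorem 3.2 already follow from uniqueness of the mean for every $Q\in\mathcal P$. Indeed, if (b) fails, there are $Q_j\in\mathcal P_A$ and $p_j,q_j\in C_{1/j}(Q_j)$ with $d(p_j,q_j)\ge\varepsilon$. Along a subsequence, $Q_j$ converges weakly to some $Q\in\mathcal P_A$, while $p_j\to p$ and $q_j\to q$. Uniform integrability gives $F_{Q_j}\to F_Q$ pointwise, and these functions are uniformly Lipschitz on balls. Thus $p$ and $q$ are distinct means of $Q$.

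**4. Manifolds, infinite-dimensional spaces and size-and-shape spaces.** Recall that a *Hadamard space* is a complete metric space in which any $p,q$ have a midpoint $r$ satisfying

$$d^2(x,r)\le\tfrac12d^2(x,p)+\tfrac12d^2(x,q)-\tfrac14d^2(p,q)\qquad\text{for all }x.$$

PROPOSITION 4.1. *For every choice of $W$, the following hold.*

(a) *Heine–Borel spaces, including complete connected finite-dimensional Riemannian manifolds, satisfy the conditions of Theorem 3.1.*

(b) *Separable Hadamard spaces satisfy the conditions of Theorem 3.2.*

(c) *A separable Banach space, with $o=0$, satisfies the conditions of Theorem 3.2 if and only if it is uniformly convex.*

PROOF. For (a), take $k$ larger than the size of any $\varepsilon$-separated subset of $B(A)$. For (b), take $\delta=\varepsilon^2/4$.

In a uniformly convex Banach space, $\|\cdot\|^2$ is convex everywhere and uniformly convex on bounded sets. For small $\delta$, the point $r=(p+q)/2$ therefore satisfies (3.10) both where $w\le A$ and where $w>A$.

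Conversely, let $\|y\|,\|z\|\le1$, and put $u=(y+z)/2$ and $v=(y-z)/2$. The distribution $Q=(\delta_u+\delta_{-u})/2$ belongs to $\mathcal P_{W(1)}$, with $V(Q)=0$ and $F_Q(\pm v)\le1-\|u\|^2$. Theorem 3.2(b) then forces $\|y-z\|\to0$ uniformly as $\|u\|\to1$. This is uniform convexity. $\square$

By part (a), Theorem 3.1 contains the consistency theorem of Bhattacharya and Patrangenaru, as well as its known extension to first moments. The next theorem is a uniform counterpart of the closure properties in Jaffe (2024). Its proof for quotients passes through estimators, since the best alignment of two orbits depends on the observation $x$.

THEOREM 4.2. (a) *If $M_1$ and $M_2$ satisfy the conditions of Theorem 3.1, so does $M_1\times M_2$, with $d^2=d_1^2+d_2^2$ and base point $(o_1,o_2)$.*

(b) *Let $M$ satisfy these conditions, and let $G$ be a group of isometries fixing $o$ and having closed orbits. Suppose that for all $R,\theta>0$ there is a finite set $G_0\subset G$ such that each $g\in G$ is within $\theta$ of some member of $G_0$, uniformly on $B(R)$. Then $M/G$, with distance $\inf_gd(x,gp)$ and base point $[o]$, also satisfies them.*

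PROOF. (a) The marginals $Q_1,Q_2$ of $Q\in\mathcal P_A$ satisfy the same moment bound, and $F_Q(p_1,p_2)=F_{Q_1}(p_1)+F_{Q_2}(p_2)$. Thus $C_\eta(Q)\subset C_\eta(Q_1)\times C_\eta(Q_2)$, which gives Theorem 3.1(b).

(b) The quotient is separable. It is complete because a sequence with summable steps lifts to one with summable steps. Fix $A,\varepsilon$, and take $\zeta,n,N,\hat\mu$ satisfying (3.8) on $M$. Put $\rho=\rho_A$, $\eta=\min(1,\zeta/2)$ and $\theta=\zeta/(6\rho)$. Choose $G_0$ for $R=\rho$ and this $\theta$, and let $\kappa$ be its cardinality.

Let $\bar Q$ belong to the class $\mathcal P_A$ on $M/G$. By measurable selection it is the law of $[X]$ for an $M$-valued random variable $X$, whose law lies in $\mathcal P_A$. Let $\tilde Q$ be the average of the laws of $g^{-1}X$ over $g\in G_0$.

Suppose $[p]\in C_\eta(\bar Q)$, so that $|p|\le\rho$. Let $g_x$ be the first element of $G_0$ that minimizes $d(x,gp)$, and let $Q_p$ be the law of $g_X^{-1}X$. Then $Q_p\in\mathcal P_A$ and $Q_p\le\kappa\tilde Q$. By (2.1) and the definition of the quotient distance,

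$$F_{Q_p}(p)\le F_{\bar Q}([p])+3\rho\theta\le V(\bar Q)+\zeta,\qquad F_{Q_p}(u)\ge F_{\bar Q}([u])\ge V(\bar Q)\quad(u\in M).$$

Hence $p\in C_\zeta(Q_p)$, and (3.8) gives

$$P_{\tilde Q}(d(\hat\mu,p)<\varepsilon)\ge\kappa^{-n}P_{Q_p}(d(\hat\mu,p)<\varepsilon)\ge\frac1{2N\kappa^n}.$$

The measure $\tilde Q$ does not depend on $p$, and representatives of $2\varepsilon$-separated orbits give disjoint events. So $C_\eta(\bar Q)$ contains at most $2N\kappa^n$ such orbits. This is Theorem 3.1(b) for $M/G$. $\square$

EXAMPLE 4.1. Let $1<s<\infty$, and let $E$ be the space of centered curves in $L^s([0,1];\mathbb R^m)$. It is uniformly convex, and the pointwise action of $SO(m)$ satisfies the hypothesis of Theorem 4.2(b). Thus (2.4) and (3.3) hold on the size-and-shape space $E/SO(m)$, for every $W$. The same is true on the space of unordered $j$-tuples from any separable Hadamard space.

EXAMPLE 4.2. The uniform law can hold when uniform convergence of $F_n$ on balls fails. For each finite $S\subset\mathbb N$, let $E_S$ be the span in $\ell^2$ of the basis vectors $\mathbf e_i$, $i\in S$. Glue the half-space $E_S\times[0,\infty)$ to $\ell^2$ along $E_S$. Gluing along complete convex subsets preserves nonpositive curvature [Bridson and Haefliger (1999), Theorem II.11.1], so the completion is a separable Hadamard space. Take $o=0$.

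The point $p_S=(0,1)$ of the half-space has squared distance $2$ from $\mathbf e_i$ if $i\in S$, and $4$ otherwise. Let $Q$ be uniform on $\mathbf e_1,\dots,\mathbf e_{2n}$, and let $S$ be the set of indices observed in a sample of size $n$. Then $F(p_S)-F_n(p_S)\ge1$ for every such sample. The product of this space with a circle has, in addition, nonunique means. It nevertheless satisfies Theorem 3.1, by Proposition 4.1 and Theorem 4.2(a).

EXAMPLE 4.3. Let $M$ be the $\ell^2$-sum of the spaces $\ell_\infty^{j+1}$, $j\ge1$, with $o=0$. It is reflexive and has the Kadec–Klee property, so the strong law of Jaffe (2024) holds for each distribution with a finite first moment.

Let $Q$ be uniform on the $2j$ points $(\pm1,\mathbf e_i)$ of $\ell_\infty^{j+1}$. Then $Q\in\mathcal P_{W(1)}$ and $V(Q)=0$. If $S$ is the set of indices observed in a sample of size $l$, the point $p=(0,-\sum_{i\in S}\mathbf e_i)$ has $F(p)\le3l/j$ and $F_l(p)=3$. Letting $j\to\infty$ shows that $\Lambda_{W(1)}(\eta,l)\ge3$ for all $\eta$ and $l$. Thus the uniform law of Theorem 2.1 fails, and so do the conditions of Theorem 3.1.

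EXAMPLE 4.4. Consider extrinsic means on the unit sphere of $\ell^2$, that is, means for the chordal distance. Here $F_l(p)-F(p)=-2\langle\bar X_l-EX_1,p-o\rangle$, so $\Lambda_A(\eta,l)\le4l^{-1/2}$ and (2.4) holds. However, the mean set of two equally weighted antipodal points is the whole sphere, which is not compact. The conditions of Theorem 3.1 are therefore strictly stronger than those of Theorem 2.1. The circle shows that those of Theorem 3.2 are stronger still.
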